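\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb{T}^n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}_\Omega}
\DeclareMathOperator{\dv}{div}

\title{Arbitrarily fast observers for the compressible Navier--Stokes equations from a subdomain crossed by the flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
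\maketitle

\begin{abstract}
We consider the nonlinear barotropic Navier--Stokes system on a torus of any dimension. The velocity and one scalar, the mass, are measured in a connected open set $\Omega$. The observed flow may be large and unsteady. We assume that it is bounded in a high Sobolev norm, that it stays away from vacuum, and that every particle visits a fixed compact subset of $\Omega$ in each time window of a fixed length. Our main result is an observer whose error, with all its Fourier modes, decays at any prescribed exponential rate and is stable under noise that is small in $H^1(\Omega)$. It starts either from a nearby guess or from a finite search. Conversely, if one particle never meets $\overline\Omega$, we give an explicit upper bound for the rate of every observer that is stable under noise. For the linearization around a constant state this bound is attained by convolution feedbacks.
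\end{abstract}

\noindent\textbf{Key words.} Data assimilation; observer; compressible Navier--Stokes equations; unique continuation

\noindent\textbf{AMS subject classifications.} 93C20; 93B53; 35Q30; 35B60

\section{Introduction}\label{sec-intro}

In data assimilation one knows the equations of a system but not its state, and one tries to recover the state from incomplete measurements. An observer does this by running a copy of the model and correcting it with the data. Two basic questions are how fast the error can be made to decay, and how much of the system has to be measured. For a viscous compressible fluid both are delicate, because the velocity diffuses while the density is only transported.

Apte, Auroux and Ramaswamy \cite[Theorem~3.6]{AAR} treated the barotropic Navier--Stokes system on the torus, linearized around a constant state $(\rho_0,u_0)$. They assumed that the velocity is observed everywhere and that the mean density is known. For any $d$ and $K$ they found convolution feedbacks for which the Fourier modes $|k|\le K$ of the error decay at rate $d$. The rate of the other modes tends to
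\begin{equation}\label{omega0}
\omega_0=\frac{\rho_0\,p'(\rho_0)}{\lambda+2\mu},
\end{equation}
where $p$ is the pressure and $\lambda,\mu$ are the viscosities. They studied the nonlinear system and observations on a subdomain by numerical and heuristic means.

The aim of this paper is to obtain arbitrary rates for all modes, for the nonlinear system, and from a subdomain $\Omega$. We observe the velocity in a connected open set $\Omega$, together with the mass contained in $\Omega$. When $\Omega$ is the whole torus, this is the information used in \cite{AAR}. Our main result, theorem~\ref{main}, applies to any flow which is bounded in a high Sobolev norm, stays away from vacuum, and carries all its particles through $\Omega$ in a uniform way. We call the last property flushing. No smallness or analyticity of the flow is required, and there is no further condition on the shape of $\Omega$. The observer is corrected at discrete times by a linear, nonlocal gain. It converges at the prescribed rate from a nearby guess, and a finite search in the first time window supplies such a guess.

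The geometric condition cannot be dropped. If one particle never meets $\overline\Omega$, no observer that is stable under noise converges faster than the long-time average of $\rho p'(\rho)/(\lambda+2\mu)$ along that particle (theorem~\ref{ceiling}). For the linearized system of \cite{AAR}, with known mean density and only the velocity observed in $\Omega$, we obtain two regimes (theorem~\ref{dichotomy}). Every rate is possible if all lines of direction $u_0$ meet $\Omega$. The best rate is exactly $\omega_0$ if one of them misses $\overline\Omega$. The rate $\omega_0$ is reached by the convolution observers of \cite{AAR}, with suitable kernels, on any set of positive measure (theorem~\ref{convolution}).

Several convergence results for nonlinear compressible models have appeared since \cite{AAR}. Giesselmann, Gugat and Kunkel \cite{GGK} treat the one-dimensional barotropic Euler equations with one field measured everywhere; see also \cite{CG}. For the multi-dimensional Navier--Stokes system, Feireisl \cite{F} and Feireisl, Petcu and She \cite{FPS} reach any prescribed accuracy on a finite prediction interval. They sample both density and velocity on a fine mesh covering the whole domain, and they need much less regularity than we do. Local observations of incompressible flows are studied in \cite{BBJ}. Flushing conditions come from control theory, where they were used near constant states \cite{CMRR,EGG}, near one-dimensional trajectories \cite{ES}, and, with additional geometric hypotheses, for moving controls \cite{CRZ}. The threshold $\omega_0$ was identified for one-dimensional stabilization by Chowdhury, Ramaswamy and Raymond \cite{CRR}. Maity \cite{Ma} used concentrated oscillating solutions to disprove controllability near constant states.

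We use several known ideas. The correction step is that of incremental 4D-Var \cite{CTH}. The link between decay rates and weak observability inequalities is developed in \cite{TWX,LWXY}, and we prove such an inequality by compactness and uniqueness, as in \cite{BLR}. The compactness comes from the effective viscous flux of Hoff and Lions \cite{Ho,Li}. Carleman estimates with a common weight for parabolic and hyperbolic equations appear in \cite{AT,CRZ,EGG}. The main new step is proposition~\ref{uc}. It gives unique continuation around a general flow under the flushing condition alone, without constructing a global Carleman weight.

Section~\ref{sec-model} introduces the model, the observer and the error equations. Section~\ref{sec-theory} proves the main result and the upper bound on the rates. Section~\ref{sec-const} deals with constant states, and section~\ref{sec-conclude} lists some questions that remain open.

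\section{The compressible model and the observer}\label{sec-model}

On $\T=\R^n/\mathbb Z^n$, $n\ge1$, the state $z=(\rho,u)$ obeys
\begin{equation}\label{ns}
\rho_t+\dv(\rho u)=0,\qquad \rho\,[u_t+(u\cdot\nabla)u]+\nabla p(\rho)=\cL u+\rho g,
\end{equation}
where $\cL=\mu\Delta+(\lambda+\mu)\nabla\dv$, $\mu>0$ and $\lambda+\mu\ge0$. We put $\nu=\lambda+2\mu$. The pressure is smooth on $(0,\infty)$, with $p'>0$. The force $g$ is known, and is smooth and bounded with all its derivatives. The model of \cite{AAR} has $p=\rho^\gamma$ and $g=0$. We write $\|\cdot\|$ for the $L^2$ norm, and $\|z\|_{H^m}^2=\sum_k(1+|k|^2)^m|z_k|^2$ in terms of Fourier coefficients.

Unless stated otherwise, $\Omega\subset\T$ is nonempty, open and connected. The data $y(t)$ are possibly noisy values of
\begin{equation}\label{obs}
\cC z(t)=\Big(u(t)|_\Omega,\ \int_\Omega\rho(t,x)\,dx\Big)\in Y:=H^1(\Omega)^n\times\R .
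\end{equation}
Some information on the density is needed, since for $g=0$ all constant states $(c,u_0)$ have the same velocity. We fix an integer $m>n/2+8$, numbers $M\ge1$ and $T>0$, and a compact set $\Omega_0\subset\Omega$. The time windows are $I_\ell=[t_\ell,t_{\ell+1}]$, with $t_\ell=\ell T$.

\begin{assumption}\label{reg}
The observed solution belongs to $C([0,\infty);H^m)$, with $\|z(t)\|_{H^m}\le M$ and $\rho\ge1/M$ for all $t$.
\end{assumption}

\begin{assumption}[flushing]\label{flush}
Every particle path, that is, every solution of $\dot X=u(t,X)$, meets $\Omega_0$ during each window $I_\ell$.
\end{assumption}

Assumption~\ref{flush} is automatic for $\Omega=\Omega_0=\T$. With suitable $T$ and $\Omega_0$, it holds for an arbitrarily thin slab $\{0<x_1<L\}$ if $u_1\ge c>0$. It also holds for an arbitrarily small ball if $u$ stays close enough to a constant vector with rationally independent components.

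\subsection{The observer}\label{subsec-observer}

Let $\Pi$ be the $L^2$ projection onto the closed convex set $\{\|z\|_{H^m}\le M\}$. It multiplies the mode $k$ by $(1+\theta(1+|k|^2)^m)^{-1}$, where $\theta\ge0$ is the smallest number for which the result lies in this set. It fixes the true state and does not increase $L^2$ distances.

We start from $\hat z(0)=\Pi\hat z_I$, where $\hat z_I\in L^2$ is a guess. On $[t_\ell,t_{\ell+1})$ the observer $\hat z=(\hat\rho,\hat u)$ solves \eqref{ns}. Consider the linearization of \eqref{ns} around this forecast. For its solutions $e$, define
\[
S_\ell:e(t_\ell)\mapsto e(t_{\ell+1})\in L^2,\qquad O_\ell:e(t_\ell)\mapsto\cC e\in L^2(I_\ell;Y).
\]
Both operators are bounded on $L^2$, by \eqref{energy} below. At the end of the window we set
\begin{equation}\label{observer}
\hat z(t_{\ell+1})=\Pi\big[\hat z(t_{\ell+1}^-)+\cK_\ell\,(y-\cC\hat z)|_{I_\ell}\big],\qquad
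\cK_\ell=S_\ell\,(\alpha+O_\ell^*O_\ell)^{-1}O_\ell^* .
\end{equation}
The gain $\cK_\ell$ is computed from the forecast alone. The number $\alpha>0$ is the only parameter that will depend on the desired rate.

\subsection{Error equations and linearization}\label{subsec-linear}

Let $z=(\rho,u)$ and $\tilde z=(\tilde\rho,\tilde u)$ solve \eqref{ns}. Put $D=\partial_t+u\cdot\nabla$, $\sigma=1/\rho$ and $P=p'(\rho)$. After dividing each momentum equation by its density, we find that $e=(r,v)=\tilde z-z$ satisfies
\begin{equation}\label{err}
\begin{aligned}
Dr+\rho\dv v&=c_1r+c_2\cdot v,\\
Dv-\sigma\cL v+\sigma P\nabla r&=c_3r+c_4v .
\end{aligned}
\end{equation}
With $h(\rho)=p'(\rho)/\rho$, the coefficients $B=B(z,\tilde z)=(c_1,\dots,c_4)$ are
\begin{gather*}
c_1=-\dv\tilde u,\qquad c_2=-\nabla\tilde\rho,\qquad c_4v=-(v\cdot\nabla)\tilde u,\\
c_3=-\frac{\cL\tilde u}{\rho\tilde\rho}-\nabla\tilde\rho\int_0^1h'\big(\rho+s(\tilde\rho-\rho)\big)\,ds .
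\end{gather*}
The linearization around $z$ is \eqref{err} with $B=B(z,z)$.

We regard \eqref{err} as a linear system on $Q=(0,T)\times\T$. Let $\cA_N$ be the set of all triples $(\rho,u,B)$ with $W^{3,\infty}(Q)$ norm at most $N$ and $\rho\ge1/N$. This set is compact in $C^2(\overline Q)$. In \eqref{ns} a time derivative costs two space derivatives, and $m>n/2+8$. Hence two solutions on a window give a triple in $\cA_N$, with $N$ depending only on their $H^m$ bounds and on the lower bounds of their densities.

For coefficients in $\cA_N$, data in $L^2$ and an additional source $f\in L^2(Q)$, system \eqref{err} has a unique weak solution with $e\in L^\infty(0,T;L^2)$ and $v\in L^2(0,T;H^1)$. It is continuous with values in $L^2$, and
\begin{equation}\label{energy}
\|e\|_\cX:=\sup_t\|e(t)\|+\|\nabla v\|_{L^2(Q)}\le C\big(\|e(0)\|+\|f\|_{L^2(Q)}\big).
\end{equation}
This is the usual energy estimate: multiply by $(r,\rho v)$, integrate the pressure term by parts, and absorb the terms of size $\|e\|\,\|\nabla v\|$ in the dissipation. It holds from any initial time, uniformly on $\cA_N$. Solutions of \eqref{err} are always taken in this class.

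We also use the classical local theory of \eqref{ns} \cite{VH,Ka}. Data in $H^m$ with positive density give a unique solution, continuous in $H^m$ and with $u\in L^2_{\rm loc}H^{m+1}$. It continues as long as $\|z\|_{H^m}+\|1/\rho\|_{L^\infty}$ stays bounded.

\begin{lemma}\label{forecast}
There are $\delta_1,C>0$ and $M_1\ge M$ with the following property. Let $z$ satisfy the bounds of assumption~\ref{reg} on $I_\ell$. Let $\|\tilde z_0\|_{H^m}\le M$ and $a:=\|\tilde z_0-z(t_\ell)\|\le\delta_1$. Then the solution with $\tilde z(t_\ell)=\tilde z_0$ exists on $I_\ell$, where $\|\tilde z\|_{H^m}\le M_1$, $\tilde\rho\ge1/(2M)$ and
\begin{equation}\label{remainder}
\|\tilde z-z\|_\cX\le Ca,\qquad \sup_t\|\tilde z-z\|_{C^2(\T)}\le Ca^{1/m},\qquad \|\tilde z-z-\bar e\|_\cX\le Ca^{1+1/m}.
\end{equation}
Here $\bar e$ has initial value $\tilde z_0-z(t_\ell)$ and solves the linearization around either $z$ or $\tilde z$.
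\end{lemma}

\begin{proof}
We have $\|w\|_{C^2}\le C\|w\|_{H^{m-1}}\le C\|w\|^{1/m}\|w\|_{H^m}^{1-1/m}$. So $\|\tilde z-z\|_{C^2}<1/(2M)$ initially, if $\delta_1$ is small. Consider the maximal interval on which this persists. There we differentiate the equations up to $m$ times, after dividing the momentum equation by $\tilde\rho$. The Moser product and commutator inequalities give
\[
\frac{d}{dt}\|\tilde z\|_{H^m}^2+c\|\nabla\tilde u\|_{H^m}^2\le C\big(1+\|\tilde z\|_{H^m}\big)\big(1+\|\tilde z\|_{H^m}+\|\nabla\tilde u\|_{H^m}\big),
\]
with constants controlled by $\|\tilde z\|_{C^2}$ and $\inf\tilde\rho$. Gronwall's lemma gives $M_1$. Then \eqref{energy} gives the first bound in \eqref{remainder}, and interpolation gives the second. If $C\delta_1^{1/m}<1/(2M)$, the interval is therefore all of $I_\ell$.

The function $\tilde z-z-\bar e$ solves the linearization around $z$, with zero data and source $(B(z,\tilde z)-B(z,z))(\tilde z-z)$. Since $|B(z,\tilde z)-B(z,z)|\le C\|\tilde z-z\|_{C^2}$, the last bound follows from \eqref{energy}. For the linearization around $\tilde z$, exchange the two solutions.
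\end{proof}

\section{Theoretical study of the observer for the nonlinear system}\label{sec-theory}

We first show that a solution of \eqref{err} which produces no observation is zero. We then turn this into an inequality, from which the convergence follows. In sections~\ref{subsec-flux}--\ref{subsec-weak} the coefficients are arbitrary elements of $\cA_N$.

\subsection{Parabolic and transport formulation}\label{subsec-flux}

Introduce the effective viscous flux and the vorticity of the error,
\[
G=\nu\dv v-Pr,\qquad W_{ij}=\partial_iv_j-\partial_jv_i,
\]
and set $V=(v,G,W)$ and $R=(r,\nabla r)$. We write $[V,\nabla V,R]$ for any linear combination of the components of $V,\nabla V,R$ with Lipschitz coefficients.

\begin{lemma}\label{diag}
Every solution of \eqref{err} satisfies, in the sense of distributions,
\begin{equation}\label{system}
\partial_tV_i-\kappa_i\Delta V_i=[V,\nabla V,R],\qquad DR=[V,\nabla V,R],
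\end{equation}
where each $\kappa_i$ is $\mu\sigma$ or $\nu\sigma$.
\end{lemma}

\begin{proof}
Substitute $\dv v=(G+Pr)/\nu$ in \eqref{err}. This gives the equation for $v$, and also
\begin{equation}\label{damped}
Dr+\Big(\frac{\rho P}{\nu}-c_1\Big)r=-\frac\rho\nu\,G+c_2\cdot v .
\end{equation}
Equation \eqref{damped} and its gradient are the equations for $R$.

Put $(\dv W)_j=\sum_i\partial_iW_{ij}$, so that $\Delta v=\nabla\dv v+\dv W$. The velocity equation becomes
\[
Dv=\sigma(\nabla G+\mu\dv W)+(c_3+\sigma\nabla P)r+c_4v .
\]
The field $\dv W$ has zero divergence, and its curl is $\Delta W$. Commuting a derivative with $D$ only produces terms $\nabla u\,\nabla v$. Taking the divergence and the curl, we get
\[
D\dv v-\sigma\Delta G=[V,\nabla V,R],\qquad DW-\mu\sigma\Delta W=[V,\nabla V,R].
\]
Finally $D(Pr)=[V,\nabla V,R]$ by \eqref{damped}, and the terms $u\cdot\nabla V$ can be moved to the right.
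\end{proof}

\subsection{Unique continuation}\label{subsec-uc}

The first lemma restricts the shape of the support of a solution. It rests on a classical Carleman estimate (see for example \cite{Ya}), whose short proof we include.

\begin{lemma}\label{local}
Let $(V,R)$ solve \eqref{system}, with $V,\nabla V,\nabla^2V,V_t,R\in L^2_{\rm loc}(Q)$, and let $F$ be its support in $Q$. Let $\psi$ be $C^2$ near $\xi_0=(t_0,x_0)\in F$. If $\psi|_F$ has a local maximum at $\xi_0$, then $\nabla\psi(\xi_0)=0$ or $D\psi(\xi_0)=0$.
\end{lemma}

\begin{proof}
Suppose that neither vanishes. Replace $\psi$ by its linear part at $\xi_0$ minus a large multiple of $|\xi-\xi_0|^2$. Then $\psi$ is smooth, $\psi(\xi_0)=0$, and $\psi\le-|\xi-\xi_0|^2$ on $F$ near $\xi_0$. Let $\phi=\ee^{\Lambda\psi}$ with $\Lambda\ge1$. We work in a neighbourhood $U$ of $\xi_0$ on which $|\nabla\psi|,|D\psi|\ge c>0$ and $1/2\le\phi\le2$. We claim that, for a fixed large $\Lambda$, all large $s$, and $w$ compactly supported in $U$,
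\begin{align}
s\iint\ee^{2s\phi}(w^2+|\nabla w|^2)&\le C\iint\ee^{2s\phi}|w_t-\kappa\Delta w|^2,\qquad\kappa\in\{\mu\sigma,\nu\sigma\},\label{carlP}\\
s^2\iint\ee^{2s\phi}w^2&\le C\iint\ee^{2s\phi}|Dw|^2.\label{carlT}
\end{align}
By density and Friedrichs' lemma we may take $w$ smooth. Put $\zeta=\ee^{s\phi}w$. In this proof, norms and scalar products are those of $L^2(U)$.

We have $\ee^{s\phi}Dw=D\zeta-s(D\phi)\zeta$ and $|\langle D\zeta,\zeta\rangle|\le C\|\zeta\|^2$. Since $D\phi$ has a fixed sign and is bounded away from zero, multiplication by $\zeta$ gives \eqref{carlT}.

For \eqref{carlP}, let $b=\kappa\nabla\phi$, $\Theta=\kappa|\nabla\phi|^2$ and
\[
L_1\zeta=-\dv(\kappa\nabla\zeta)-s^2\Theta\zeta,\qquad L_2\zeta=\zeta_t+2s\,b\cdot\nabla\zeta+s(\dv b)\zeta .
\]
Then $\ee^{s\phi}(w_t-\kappa\Delta w)$ differs from $(L_1+L_2)\zeta$ by at most $C_\Lambda(s|\zeta|+|\nabla\zeta|)$. Integration by parts gives
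\begin{align*}
\langle L_1\zeta,L_2\zeta\rangle=\iint\Big[&s^3(b\cdot\nabla\Theta)\zeta^2+2s\kappa\sum_{i,j}\partial_ib_j\,\partial_i\zeta\,\partial_j\zeta-s(b\cdot\nabla\kappa)|\nabla\zeta|^2\\
&+s\kappa\zeta\nabla\zeta\cdot\nabla\dv b+\tfrac12s^2\Theta_t\zeta^2-\tfrac12\kappa_t|\nabla\zeta|^2\Big].
\end{align*}
Here $b\cdot\nabla\Theta=2\kappa^2\Lambda^4\phi^3|\nabla\psi|^4+O(\Lambda^3)$ and $\partial_ib_j=\kappa\Lambda^2\phi\,\partial_i\psi\,\partial_j\psi+O(\Lambda)$. Hence, with $c,C_1$ independent of $\Lambda$,
\[
2\langle L_1\zeta,L_2\zeta\rangle\ge(c\Lambda^4-C_1\Lambda^3)s^3\|\zeta\|^2-C_1s\Lambda\|\nabla\zeta\|^2-C_\Lambda\big(s^2\|\zeta\|^2+\|\nabla\zeta\|^2\big).
\]
The identity $\langle L_1\zeta,\zeta\rangle=\iint(\kappa|\nabla\zeta|^2-s^2\Theta\zeta^2)$ gives, with $C_2$ independent of $\Lambda$,
\[
(C_1+1)s\Lambda\|\nabla\zeta\|^2\le\|L_1\zeta\|^2+C_2s^3\Lambda^3\|\zeta\|^2 .
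\]
We combine these inequalities, fix $\Lambda$ large, and then take $s$ large. This yields $\|(L_1+L_2)\zeta\|^2\ge s^3\|\zeta\|^2+s\|\nabla\zeta\|^2$, and \eqref{carlP} follows.

Now take $\chi\in C_c^\infty(U)$ equal to $1$ near $\xi_0$. Apply \eqref{carlP} to the components of $\chi V$ and \eqref{carlT} to those of $\chi R$, and add. The right sides of \eqref{system} are absorbed for large $s$. The terms containing derivatives of $\chi$ are supported in a compact subset of $F\setminus\{\xi_0\}$, on which $\phi\le1-\varepsilon$ for some $\varepsilon>0$. Thus
\[
\iint\ee^{2s\phi}\chi^2(|V|^2+|R|^2)\le C\ee^{2s(1-\varepsilon)} .
\]
Since $\phi(\xi_0)=1$, letting $s\to\infty$ shows that $(V,R)$ vanishes near $\xi_0$. This contradicts $\xi_0\in F$.
\end{proof}

In Lagrangian coordinates $D$ becomes $\partial_t$. The passage from the local statement to a global one is then elementary.

\begin{lemma}\label{sweep}
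Let $Z\subset Q$ be open. Suppose that $\psi_t=0$ or $\nabla\psi=0$ at every local maximum of $\psi|_{Q\setminus Z}$, for every locally defined smooth $\psi$. If $Z$ contains the graph of a continuous curve $\gamma:(0,T)\to\T$, then $(0,T)\times\{\gamma(s)\}\subset Z$ for every $s\in(0,T)$.
\end{lemma}

\begin{proof}
Let $J\ni t_0$ be an open interval and $\mathbb B$ a small open ball with centre $x_0$. We first show that
\begin{equation}\label{cross}
\{t_0\}\times\mathbb B\subset Z\ \text{ and }\ J\times\{x_0\}\subset Z\quad\Longrightarrow\quad J\times\mathbb B\subset Z .
\end{equation}
Take $t_1\in J$ with $t_1>t_0$, and $\varrho$ smaller than the radius of $\mathbb B$. On the cylinder $\{t_0\le t\le t_1,\ |x-x_0|\le\varrho\}$ consider
\[
\psi=(t_1-t)(\varrho^2-|x-x_0|^2).
\]
Suppose that $\psi>0$ at some point of the cylinder outside $Z$. The set of points of the cylinder outside $Z$ is compact, so $\psi$ has a positive maximum on it. At a maximum point, $t<t_1$ and $|x-x_0|<\varrho$. By the hypotheses of \eqref{cross}, also $t\ne t_0$ and $x\ne x_0$. So the point is interior to the cylinder, and $\psi_t\ne0$ and $\nabla\psi\ne0$ there. This is impossible. Varying $t_1$ and $\varrho$, and arguing in the same way for $t_1<t_0$, we get \eqref{cross}.

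For $(t,x)\in Z$, let $J(t,x)$ be the largest open interval containing $t$ such that $J(t,x)\times\{x\}\subset Z$. Suppose that $(t-\varepsilon,t+\varepsilon)\times\mathbb B(x,3\varepsilon)\subset Z$, and let $x_1,x_2\in\mathbb B(x,\varepsilon)$. Applying \eqref{cross} to $\mathbb B(x_1,2\varepsilon)$ gives $J(t,x_1)\subset J(t,x_2)$, and equality follows by symmetry. Hence $J$ is locally constant on $Z$, and so it is constant along the graph of $\gamma$. This constant interval contains every $s\in(0,T)$.
\end{proof}

\begin{proposition}\label{uc}
Suppose that every particle path of $u$ meets $\Omega$ during $[0,T]$. If $e$ solves \eqref{err} and $\cC e=0$ on $(0,T)$, then $e=0$.
\end{proposition}

\begin{proof}
\emph{The density in $\Omega$.} Since $v=0$ in $(0,T)\times\Omega$, the velocity equation reduces there to $\nabla r=(\rho c_3/P)r$. For almost every $t$, repeated use of the Sobolev embedding shows that $r(t)\in C^1(\Omega)$. Along any segment in $\Omega$ it solves a linear homogeneous ordinary differential equation. As $\Omega$ is connected, $r(t)$ is either identically zero or of one strict sign in $\Omega$. Its integral is zero, so $r=0$ in $(0,T)\times\Omega$.

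\emph{Regularity.} We use the following standard facts for $w\in L^2((\tau_0,T)\times\T)$ and $\tau>\tau_0$. If $w_t-\kappa_i\Delta w\in L^2H^{-1}$, then $w\in L^2(\tau,T;H^1)$. If $w_t-\kappa_i\Delta w\in L^2L^2$, then $w_t,\nabla^2w\in L^2(\tau,T;L^2)$.

At first $V\in L^2(Q)$, and the right sides of \eqref{system} lie in $L^2H^{-1}$. So $V\in L^2(\tau,T;H^1)$ for every $\tau>0$, and the right side of \eqref{damped} lies in the same space. Let $X(t,x)$ be the path starting from $x$ at time $0$. Since $\Omega$ is open, every $x$ has a neighbourhood which $X(t_x,\cdot)$ maps into $\Omega$, for some $t_x\in(0,T)$. On this neighbourhood we integrate \eqref{damped} along the paths, forwards and backwards from the time $t_x$, at which $r$ vanishes. A finite covering gives $r\in L^\infty(\tau,T;H^1)$ for all small $\tau>0$. The right sides of \eqref{system} are now in $L^2(\tau,T;L^2)$. Therefore $(V,R)$ has the regularity required in lemma~\ref{local}.

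\emph{Propagation.} The map $(t,x)\mapsto(t,X(t,x))$ is a $C^2$ diffeomorphism of $Q$. Let $Z$ be the preimage of the complement of the support of $(V,R)$. By lemma~\ref{local}, $Z$ satisfies the hypothesis of lemma~\ref{sweep}. For each $x_*\in\Omega$ it contains the graph of $\gamma(t)=X(t,\cdot)^{-1}(x_*)$. Every $x\in\T$ lies on one of these curves, namely the one with $x_*=X(t_x,x)$. Thus $Z=Q$.
\end{proof}

\subsection{Oscillating errors and an observability inequality}\label{subsec-weak}

The density is not smoothed by \eqref{err}, so bounded sequences of solutions need not be compact. The next lemma shows that their oscillations travel along particle paths. Identity \eqref{flux} is a linear version of the effective flux identity of \cite{Li}.

\begin{lemma}\label{defect}
Let $(\rho_j,u_j,B_j)\in\cA_N$ converge to $(\rho,u,B)$ in $C^2(\overline Q)$. Let $e_j=(r_j,v_j)$ be corresponding solutions, with bounded initial data, which tend weakly to zero in $L^2(Q)$. Then $v_j\to0$ in $L^2(Q)$ and $r_j\to0$ in $C([0,T];H^{-1})$. Moreover, for every $\phi\in C^1(\overline Q)$,
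\begin{align}
\iint_Q\phi\,r_j(\nu\dv v_j-Pr_j)&\to0,\label{flux}\\
\Big[\int_{\T}\phi\,r_j^2\Big]_0^T-\iint_Q(D\phi+q\phi)\,r_j^2&\to0,\qquad q=\dv u+2c_1-\frac{2\rho P}{\nu}.\label{transport}
\end{align}
\end{lemma}

\begin{proof}
The sequence is bounded in the norm of $\cX$, and $\partial_te_j$ is bounded in $L^2H^{-1}$. The two strong limits follow from the Aubin--Lions and Ascoli theorems.

Let $w_j=\nabla\Delta^{-1}(\phi r_j-\int\phi r_j)$. Then $w_j\to0$ in $C([0,T];L^2)$, $w_j$ is bounded in $L^\infty H^1$, and $\partial_tw_j$ is bounded in $L^2(Q)$. Test the velocity equation with $\rho_jw_j$. The time derivative contributes
\[
\Big[\int\rho_jv_j\cdot w_j\Big]_0^T-\iint v_j\cdot\partial_t(\rho_jw_j)\to0 .
\]
The convection and zero order terms tend to zero because $w_j$ does. Since $w_j$ is a gradient, the viscous term equals $\nu\iint\phi r_j\dv v_j$. The pressure term is $-\iint r_j\dv(P_jw_j)=-\iint\phi Pr_j^2+o(1)$. This proves \eqref{flux}.

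The density equation gives
\[
\partial_tr_j^2+\dv(u_jr_j^2)=(\dv u_j+2c_{1,j})r_j^2-2\rho_jr_j\dv v_j+2r_j\,c_{2,j}\cdot v_j .
\]
Multiply by $\phi$ and integrate. All the quadratic quantities are bounded in $L^1(Q)$, so the coefficients can be replaced by their limits. The last term tends to zero. Using \eqref{flux} with $\rho\phi$ in place of $\phi$, we obtain \eqref{transport}.
\end{proof}

\begin{proposition}\label{weakobs}
Let $\Omega_1\subset\Omega$ be compact. For every $N$ and $\varepsilon>0$ there is $C_\varepsilon>0$ such that
\begin{equation}\label{ineq}
\|e(T)\|\le\varepsilon\|e(0)\|+C_\varepsilon\|\cC e\|_{L^2(0,T;Y)}
\end{equation}
for all solutions of \eqref{err}, whenever $(\rho,u,B)\in\cA_N$ and every particle path of $u$ meets $\Omega_1$ during $[0,T]$.
\end{proposition}

\begin{proof}
Otherwise there are such coefficients and solutions with $\|e_j(0)\|=1$, $\|e_j(T)\|>\varepsilon$ and $\cC e_j\to0$. Along a subsequence the coefficients converge in $C^2(\overline Q)$ and $e_j$ converges weakly. The paths converge uniformly, so those of the limit velocity still meet $\Omega_1$. The weak limit of $e_j$ solves the limit system and has zero observation. It vanishes by proposition~\ref{uc}, so lemma~\ref{defect} applies.

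Take $\chi\in C_c^\infty(\Omega)$ with $\chi\ge0$ and $\chi=1$ on $\Omega_1$. Since $\dv v_j\to0$ in $L^2((0,T)\times\Omega)$, \eqref{flux} gives $\iint\chi r_j^2\to0$. Along each path of the limit velocity, define
\[
H(t)=\exp\int_0^tq,\qquad \theta=\frac{\int_0^TH}{\int_0^TH\chi},\qquad \phi(t)=\frac1{H(t)}\int_0^tH\,(1-\theta\chi).
\]
The denominator of $\theta$ is positive because the path meets $\Omega_1$. So $\theta$ and $\phi$ belong to $C^1(\overline Q)$. They satisfy $D\phi+q\phi=1-\theta\chi$, and $\phi$ vanishes at $t=0$ and at $t=T$. By \eqref{transport},
\[
\iint_Qr_j^2=\iint_Q\theta\chi\,r_j^2+o(1)\to0 .
\]
Hence $e_j\to0$ in $L^2(Q)$. By \eqref{energy}, $\|e_j(T)\|\le C\|e_j(t)\|$ for every $t$. Therefore $e_j(T)\to0$, a contradiction.
\end{proof}

\subsection{Main result}\label{subsec-result}

We measure the noise by $\delta=\sup_\ell\|y-\cC z\|_{L^2(I_\ell;Y)}$.

\begin{theorem}\label{main}
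For any $d>0$ there are $\alpha,\delta_0,\delta_*,C>0$ such that the following holds for every solution $z$ of \eqref{ns} satisfying assumptions~\ref{reg} and~\ref{flush}, and for all data with $\delta\le\delta_*$.
\begin{itemize}
\item[(i)] If $\|\hat z_I-z(0)\|\le\delta_0$, the observer \eqref{observer} exists for all time, has positive density, and satisfies
\begin{equation}\label{decay}
\|\hat z(t)-z(t)\|\le C\ee^{-dt}\|\hat z_I-z(0)\|+C\delta,\qquad t\ge0 .
\end{equation}
\item[(ii)] The initial guess can be dispensed with. There are finitely many solutions $z^1,\dots,z^J$ of \eqref{ns} on $I_0$, independent of $z$, with the following property. Let $i$ minimize $\|y-\cC z^i\|_{L^2(I_0;Y)}$, and start the observer at time $T$ from $z^i(T)$. Then $\|\hat z(t)-z(t)\|\le C\ee^{-dt}+C\delta$ for all $t\ge T$.
\end{itemize}
The constants depend only on $d,m,M,T,\Omega,\Omega_0$ and on $n,\lambda,\mu,p,g$.
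\end{theorem}

Thus exact data give the rate $d$ for the whole density and the whole velocity, also outside $\Omega$. The length $T$ of the windows does not depend on $d$.

\begin{proof}
Let $\Omega_1\subset\Omega$ be a compact neighbourhood of $\Omega_0$, and take $\delta_1,M_1$ from lemma~\ref{forecast}. By \eqref{remainder} and Gronwall's lemma, paths of $\tilde u$ and $u$ with the same starting point stay within $C\delta_1^{1/m}$ of each other during a window. We decrease $\delta_1$ so that all paths of $\tilde u$ meet $\Omega_1$. We choose $N$ so that any two solutions with the bounds $M_1$ and $1/(2M)$ give coefficients in $\cA_N$. These choices do not depend on $d$. Now put
\[
\vartheta=\ee^{-dT},\qquad\varepsilon=\vartheta/4,\qquad\sqrt\alpha=\vartheta/(2C_\varepsilon),
\]
with $C_\varepsilon$ from proposition~\ref{weakobs}.

Let $e_\ell=z(t_\ell)-\hat z(t_\ell)$ and $a_\ell=\|e_\ell\|$, and suppose that $a_\ell\le\delta_1$. Because of $\Pi$ we have $\|\hat z(t_\ell)\|_{H^m}\le M$. By lemma~\ref{forecast}, the forecast exists on $I_\ell$ and
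\[
z(t_{\ell+1})-\hat z(t_{\ell+1}^-)=S_\ell e_\ell+f_1,\qquad y-\cC\hat z=O_\ell e_\ell+f_2,
\]
where $\|f_1\|\le Ca_\ell^{1+1/m}$ and $\|f_2\|_{L^2(I_\ell;Y)}\le Ca_\ell^{1+1/m}+\delta$. After the correction, and before $\Pi$ is applied, the error is therefore
\[
S_\ell\xi+f_1-\cK_\ell f_2,\qquad\xi=\alpha(\alpha+O_\ell^*O_\ell)^{-1}e_\ell .
\]
The spectral theorem and the inequality $s/(\alpha+s^2)\le1/(2\sqrt\alpha)$ give
\[
\|\xi\|\le a_\ell,\qquad\|O_\ell\xi\|\le\tfrac12\sqrt\alpha\,a_\ell,\qquad\|\cK_\ell\|\le\frac{\|S_\ell\|}{2\sqrt\alpha}.
\]
Proposition~\ref{weakobs}, applied to the linearization around the forecast, now yields
\begin{equation}\label{contract}
\|S_\ell\xi\|\le\big(\varepsilon+\tfrac12C_\varepsilon\sqrt\alpha\big)a_\ell=\tfrac12\vartheta\,a_\ell .
\end{equation}
The projection $\Pi$ does not increase the error. Hence, with $C_\alpha$ independent of $\ell$ and $z$,
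\[
a_{\ell+1}\le\big(\tfrac12\vartheta+C_\alpha a_\ell^{1/m}\big)a_\ell+C_\alpha\delta .
\]
Choose $\delta_0\le\delta_1$ with $C_\alpha\delta_0^{1/m}\le\vartheta/2$, and $\delta_*\le(1-\vartheta)\delta_0/C_\alpha$. By induction, $a_\ell\le\delta_0$ and
\begin{equation}\label{recursion}
a_{\ell+1}\le\vartheta a_\ell+C_\alpha\delta
\end{equation}
for all $\ell$. Inside each window the error is at most $Ca_\ell$, by \eqref{remainder}. This proves (i).

For (ii), consider all solutions on $I_0$ that satisfy the bounds of assumption~\ref{reg}. Their time derivatives are bounded in $H^{m-2}$, so they form a precompact subset of $C(I_0;H^1)$. Given $\eta>0$, choose $z^1,\dots,z^J$ among them so that the observation of any such solution is within $\eta$ of some $\cC z^i$ in $L^2(I_0;Y)$. The selected index then satisfies $\|\cC(z^i-z)\|_{L^2(I_0;Y)}\le\eta+2\delta$.

The difference $z^i-z$ solves \eqref{err} with coefficients $(\rho,u,B(z,z^i))$. The transport field is the true velocity, so proposition~\ref{weakobs} applies even if $z^i$ is not flushing. For any $\varepsilon'>0$,
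\[
\|z^i(T)-z(T)\|\le2M\varepsilon'+C_{\varepsilon'}(\eta+2\delta).
\]
We choose $\varepsilon'$, then $\eta$, and decrease $\delta_*$, so that the right side is at most $\delta_0$. The proof of (i) then applies from time $T$ on.
\end{proof}

\begin{remark}
The observer is bounded in $H^m$. With exact data, interpolation therefore gives arbitrary rates in every $H^s$ with $s<m$. One observer can even reach all rates, if $\alpha$ is allowed to vary. Let $\alpha(d)$ and $\delta_0(d)$ be the constants above. For $d=1,2,\dots$, use $\alpha(d)$ until \eqref{recursion} guarantees that $a_\ell\le\delta_0(d+1)$, and then pass to $d+1$. With exact data and $a_0\le\delta_0(1)$, the error decays faster than every exponential.
\end{remark}

\subsection{Particles that avoid the observed domain}\label{subsec-ceiling}

To bound the possible rates, we now call observer any rule which produces an estimate $\hat z(t)$ from a guess $\hat z_I$ and the data on $(0,t)$.

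\begin{definition}\label{robust}
A number $d$ is a \emph{robust decay rate} of an observer along $z$ if there is $C$ such that, for every $t>0$ and some $C_t$,
\begin{equation}\label{eqrobust}
\|\hat z(t)-\tilde z(t)\|\le C\ee^{-dt}\|\hat z_I-\tilde z(0)\|+C_t\|y-\cC\tilde z\|_{L^2(0,t;Y)} .
\end{equation}
This is required for all solutions $\tilde z$ near $z$ in $C([0,t];H^m)$ and all $(\hat z_I,y)$ near $(z(0),\cC z)$. The neighbourhoods may depend on $t$. For a linearized system we require \eqref{eqrobust} without a closeness restriction.
\end{definition}

This is a weak form of \eqref{decay}, since no bound is imposed on $C_t$.

\begin{theorem}\label{ceiling}
Let $z$ be a smooth solution of \eqref{ns} on $[0,\infty)$, with $\rho$ and $1/\rho$ bounded. Suppose that a particle path $X(t)$ never meets $\overline\Omega$. Then every robust decay rate of every observer along $z$ satisfies
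\begin{equation}\label{bound}
d\le\liminf_{t\to\infty}\frac1t\int_0^t\frac{\rho\,p'(\rho)}{\lambda+2\mu}\,(s,X(s))\,ds .
\end{equation}
The same holds for the linearization around $z$. Both statements remain true if the total mass is known.
\end{theorem}

\begin{proof}
In this proof $T>0$ is arbitrary. Run the observer with $\hat z_I=z(0)$ and $y=\cC z$. Taking $\tilde z=z$ in \eqref{eqrobust} gives $\hat z(T)=z(T)$. Next take the solution with $\tilde z(0)=z(0)+\varepsilon e(0)$, where $e(0)$ is smooth and its density has mean zero. Apply lemma~\ref{forecast} with $m+1$ in place of $m$ and with $M$ large. As $\varepsilon\to0$, $\tilde z\to z$ in $C([0,T];H^m)$, and $(\tilde z-z)/\varepsilon$ tends in $\cX$ to the solution $e$ of the linearized system. Thus
\begin{equation}\label{detect}
\|e(T)\|\le C\ee^{-dT}\|e(0)\|+C_T\|\cC e\|_{L^2(0,T;Y)} .
\end{equation}
For an observer of the linearized system, \eqref{detect} follows directly from zero guess and zero data.

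Choose a smooth function $A$ with $\|A\|=1$, supported so close to $X(0)$ that the paths starting in its support avoid $\overline\Omega$ during $[0,T]$. Let $e_j$ solve the linearized system with $v_j(0)=0$, and with $r_j(0)$ equal to $\sqrt2A\cos(2\pi jx_1)$ minus its mean. These data tend weakly to zero, and $\|e_j(0)\|\to1$. So lemma~\ref{defect} applies. Here $c_1=-\dv u=D\log\rho$, and hence
\[
q=D\log\rho-2\rho P/\nu .
\]

Let $\chi(t,x)$ be smooth, equal to $1$ on $[0,T]\times\overline\Omega$, and zero on the paths just mentioned. Solve $D\phi+q\phi=-\chi^2$ with $\phi(T)=0$. Then $\phi(0)=0$ on the support of $A$, so \eqref{transport} gives $\chi r_j\to0$ in $L^2(Q)$. Now test the velocity equation with $\chi^2\rho v_j$. Since $v_j(0)=0$ and $v_j\to0$ in $L^2(Q)$, we get
\[
\mu\iint\chi^2|\nabla v_j|^2\le\iint\chi^2Pr_j\dv v_j+o(1)\to0 .
\]
Hence $\cC e_j\to0$ in $L^2(0,T;Y)$.

Finally solve $D\phi+q\phi=0$ with $\phi(T)=1$. By \eqref{transport}, $\|r_j(T)\|^2\to\int\phi(0)A^2$. By \eqref{detect}, this limit is at most $C^2\ee^{-2dT}$. Shrinking the support of $A$ to $X(0)$, we obtain
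\[
\phi(0,X(0))=\frac{\rho(T,X(T))}{\rho(0,X(0))}\exp\Big(-\frac2\nu\int_0^T(\rho P)(s,X(s))\,ds\Big)\le C^2\ee^{-2dT}.
\]
Take logarithms, divide by $T$, and let $T\to\infty$.
\end{proof}

\begin{remark}
Suppose that the velocity noise is measured in $L^2(\Omega)$, or that only finitely many bounded linear functionals on $L^2\times H^1$ are observed. Then the observations of $e_j$ tend to zero by the strong limits in lemma~\ref{defect}, wherever $A$ is supported. So \eqref{bound} holds for every path, even if $\Omega=\T$. In particular, $H^1(\Omega)$ cannot be replaced by $L^2(\Omega)$ in theorem~\ref{main}.
\end{remark}

\section{Additional study around a constant state}\label{sec-const}

We return to the setting of \cite{AAR}. The system is linearized around $(\rho_0,u_0)$, only the velocity is observed, and the mean density is known, so that $r$ has mean zero. We write $P_0=p'(\rho_0)$. We keep $u_0$, because a change of frame would set $\Omega$ in motion.

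\subsection{Convolution observers on a subdomain}

The error of the observer proposed in \cite{AAR} satisfies
\begin{equation}\label{conv}
\begin{aligned}
r_t+u_0\cdot\nabla r+\rho_0\dv v&=-\rho_0\,\varphi_\rho*\dv(\one v),\\
v_t+(u_0\cdot\nabla)v-\rho_0^{-1}\cL v+\rho_0^{-1}P_0\nabla r&=-\varphi_u*(\one v).
\end{aligned}
\end{equation}
Let $\Phi_K(x)=\sum_{|k|\le K}\ee^{2\pi ik\cdot x}$, and let $E_Kw=\Phi_K*w$ be the projection onto the modes $|k|\le K$.

\begin{theorem}\label{convolution}
There is $K_0$, depending only on $\rho_0,P_0,\lambda,\mu$, with the following property. Let $\Omega$ be any measurable set of positive measure, let $d>0$ and $K\ge K_0$. For all large $\beta$, the kernels
\[
\varphi_u=\beta\,\Phi_K,\qquad\varphi_\rho=\beta^2\,\Phi_K
\]
give a constant $C$ such that every solution of \eqref{conv} with $\int r=0$ satisfies
\[
\|e(t)\|\le C\ee^{-dt}\|E_Ke(0)\|+C\ee^{-\omega_0t}\|(I-E_K)e(0)\| .
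\]
\end{theorem}

\begin{proof}
The modes $|k|>K$ receive no feedback. Put $\xi=2\pi k$ and remove the phase $\ee^{-iu_0\cdot\xi t}$. The transverse velocity decays at rate $\mu|\xi|^2/\rho_0$. The density and the longitudinal velocity have eigenvectors $(\rho_0|\xi|,is_\pm)$, where $s_\pm$ are the roots of
\[
s^2+\nu\rho_0^{-1}|\xi|^2s+P_0|\xi|^2=0 .
\]
For large $|\xi|$ the roots are negative. Each has modulus at least $s_+s_-/|s_++s_-|=\omega_0$. As $|\xi|\to\infty$, the directions of the eigenvectors tend to the two coordinate axes. So, if $K_0$ is large enough,
\begin{equation}\label{high}
\|(I-E_K)e(t)\|\le C\ee^{-\omega_0t}\|(I-E_K)e(0)\| .
\end{equation}

The low modes solve a finite-dimensional system, forced by a bounded linear function of $(I-E_K)v$. Its homogeneous part contains the symmetric operator $\Gamma=E_K\one E_K$. This operator is positive definite on the range of $E_K$, because a nonzero trigonometric polynomial cannot vanish on a set of positive measure. In the variables $\tau=\beta t$ and $\bar r=r/\beta$, the matrix of the homogeneous system is within $O(1/\beta)$ of the matrix of
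\[
\bar r_\tau=-\rho_0\dv\Gamma v,\qquad v_\tau=-\rho_0^{-1}P_0\nabla\bar r-\Gamma v .
\]
For this limit system,
\[
\frac{d}{d\tau}\Big(\rho_0^{-2}P_0\|\bar r\|^2+\langle\Gamma v,v\rangle\Big)=-2\|\Gamma v\|^2 .
\]
An eigenvector whose eigenvalue has nonnegative real part must therefore have $v=0$. Then $\nabla\bar r=0$, and $\bar r=0$ because its mean is zero. Hence all eigenvalues have negative real part.

For large $\beta$ the homogeneous low modes thus decay in $t$ at a rate $c\beta$, with $c>0$ fixed. Take $c\beta>\max\{d,\omega_0\}$, and use Duhamel's formula with \eqref{high}.
\end{proof}

For $\Omega=\T$ the high modes do not force the low ones, and the proof gives back the conclusion of \cite[Theorem~3.6]{AAR}.

\subsection{Optimal rates from the velocity alone}

Let $\Omega$ again be nonempty, open and connected. Since the total mass is known, the available information is $\cC_0z=(u|_\Omega,\int_{\T}\rho)$.

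\begin{theorem}\label{dichotomy}
Consider the linearization around $(\rho_0,u_0)$, with the velocity observed in $\Omega$ and the mean density known.
\begin{itemize}
\item[(i)] If every line $x+\R u_0$ meets $\Omega$, then every $d>0$ is a robust decay rate of some linear observer.
\item[(ii)] If some line $x+\R u_0$ misses $\overline\Omega$, the largest robust decay rate among all observers is $\omega_0$. This includes the case $u_0=0$, $\overline\Omega\ne\T$.
\end{itemize}
In case (i), for every $d$ and $M$ there is also $\eta>0$ such that theorem~\ref{main}(i) holds with $\cC_0$ in place of $\cC$, and with a suitable $T$, for all solutions of \eqref{ns} that satisfy assumption~\ref{reg} and $\sup_t\|z(t)-(\rho_0,u_0)\|\le\eta$.
\end{theorem}

\begin{proof}
In case (ii) the upper bound is theorem~\ref{ceiling}. It is attained by the observer of theorem~\ref{convolution} with $d=\omega_0$. Indeed, noise enters \eqref{conv} through a bounded operator and does not change the mean of $r$, so Duhamel's formula gives \eqref{eqrobust}.

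In case (i) there are times $s_j\to\infty$ with $s_ju_0\to0$ in $\T$. So every forward half-line meets $\Omega$. By compactness, $u_0$ satisfies assumption~\ref{flush} for some $T$ and $\Omega_0$. We claim that, given $N$ and $\varepsilon$, inequality \eqref{ineq} holds with $\cC_0$ for all coefficients in $\cA_N$ that are close enough to $(\rho_0,u_0,0)$ in the supremum norm.

If not, we repeat the proof of proposition~\ref{weakobs} with coefficients tending to $(\rho_0,u_0,0)$. The weak limit has $v=0$ in $\Omega$ and $\int_{\T}r=0$. The equations give $\nabla r=0$ and $r_t=0$ in $(0,T)\times\Omega$, so $r$ equals a constant $c$ there. The pair $(r-c,v)$ solves the same system, and it vanishes by proposition~\ref{uc}. Since $r$ has mean zero, $c=0$. The rest of that proof uses only the velocity observations, and the claim follows.

For the linear system we use \eqref{observer} with $\cC_0$, with the linear forecast, and without $\Pi$. The gain is the same in every window and there is no nonlinear remainder. So \eqref{contract} gives \eqref{recursion} for errors and noise of any size. For the nonlinear system, take $\eta$ and $\delta_0$ small. By interpolation, the coefficients of the linearization around each forecast are then close to $(\rho_0,u_0,0)$. The proof of theorem~\ref{main}(i) applies, with the claim in place of proposition~\ref{weakobs}.
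\end{proof}

\section{Conclusion}\label{sec-conclude}

We have shown that a uniformly regular compressible flow without vacuum can be reconstructed at any exponential rate from the velocity and the mass in a connected open set which it flushes. If a particle stays outside the closure of that set, the rate of a robust observer is limited by the viscous relaxation of the density along that particle. For the linearization around a constant state, this limit is attained.

The constant $C_\varepsilon$ in \eqref{ineq} comes from a compactness argument. We therefore have no explicit value for $\alpha$, for the admissible noise, or for the size of the finite search, and a quantitative form of proposition~\ref{uc} would be useful. Our results do not cover flows whose particles all meet $\overline\Omega$ without satisfying assumption~\ref{flush}. We also do not know whether the bound \eqref{bound}, minimized over the paths that avoid $\overline\Omega$, can be approached for a general non-constant flow.

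\end{document}
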